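# On Anomaly Ranking in High Dimension and Additive Scoring Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many anomaly scores add up one term per feature. We show that, for an arbitrary distribution in dimension $d$, a ranking as accurate as the best such score can be learned in time quasi-polynomial in $d$. The terms of the competing score are arbitrary functions of discretized features, with no convexity or margin condition. Accuracy is measured by the Excess-Mass (EM) curve at all levels simultaneously, which requires matching exponentially small volumes up to a factor $1+\epsilon$. We also learn, in polynomial time, one density that dominates every product density on most of the data, up to a factor independent of the dimension.

## 1 Introduction

In fraud detection and system monitoring, observations with many features must be ranked from the most to the least suspicious, without labels. The ranking is given by a *scoring function*, whose low values indicate anomalies. Goix, Sabourin and Clémençon [10] proposed to assess such a function by its EM curve, which trades the mass of its level sets against their volume. They proved rates of order $n^{-1/2}$, assuming that an empirical optimization problem can be solved. Their implementation uses a partition into hypercubes, and the number of these grows exponentially with the dimension.

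In high dimension one often turns to *additive* scores $\sum_j\phi_j(x_j)$. Examples are histogram-based scores [11], naive Bayes log-likelihoods, sums of decision stumps and standardized distances. They are usually fitted to the marginal distributions, which says little about their EM curve when the features are dependent or the sample is contaminated. Optimizing the curve itself is difficult for two reasons. First, additive level sets include all halfspaces, whose distribution-free agnostic learning is believed to be intractable [3]. Second, the relevant sets may fill an exponentially small fraction of the space, so an additive error on normalized volume is useless.

The goal of this paper is to overcome both difficulties. Suppose that each feature takes $m$ values. Our main result, Theorem 2, constructs in time $\exp(\mathrm{poly}(\log(md)/\epsilon))$ a scoring function $\hat s$ such that, for every distribution and with high probability,
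$$\mathrm{EM}_{\hat s}(t)\ \ge\ \mathrm{EM}_\phi(t)-\epsilon\qquad\text{for all }t>0\text{ and all additive }\phi .$$
We know of no earlier algorithm achieving this in time subexponential in $d$, even for $m=2$. The function $\hat s$ is not itself additive.

Section 2 reviews earlier work. Section 3 gives two properties of additive level sets. Section 4 builds the dominating density, and Section 5 derives the main result and treats continuous features. Proofs are gathered in the Technical Details section.

## 2 Background and related work

Let $\mathcal X=[m]^d$ with $m,d\ge2$, and let the volume $|A|$ of a set be its cardinality. The observations $X_1,\dots,X_n$ are i.i.d. with an arbitrary law $P$, and $P_n$ is their empirical law. We write $Pg=\int g\,dP$ and $H^2(p,p')=\sum_a(\sqrt{p(a)}-\sqrt{p'(a)})^2$. The letters $C,C_1,\dots$ denote absolute constants, and $C$ may change from line to line. Arithmetic operations, square roots and logarithms have unit cost. We fix $0<\epsilon\le1/100$ and, with $C_1$ large enough, set
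$$L=\lceil C_1\log(md/\epsilon)\rceil,\qquad r=\lceil 64L/\epsilon^3\rceil,\qquad \lambda=18rL .$$

The statistical theory of excess mass, minimum volume sets and anomaly ranking is developed in [21, 22, 10, 2]. To evaluate EM curves in high dimension, Goix [9] resorts to subsampling the features.

The closest algorithmic work is that of Gao, Shan, Srinivas and Vijayaraghavan [7]. For an arbitrary distribution, they find in polynomial time a set whose volume is within a factor $\exp(d^{1/2+o(1)})$ of the best Euclidean ball, with a constant slack in mass. For ellipsoids of bounded condition number, their factor is exponential in $d$ [8]. De, Diakonikolas and Servedio [4] treat halfspaces of arbitrarily small volume, but assume that $P$ is uniform on the halfspace. Agnostic learning under the uniform distribution [16] only gives an additive error on normalized volume.

We borrow several tools.

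- The forecaster is trained by multicalibration [14], one coordinate at a time, as in Yao's next-bit argument [23].
- One-sided polynomial approximation comes from [5, 15].
- Truncating products through elementary symmetric polynomials comes from [12, 13].
- Proposition 2 uses the chain argument of Erdős and Lubell [6, 18] and random blocks as in Peres [20]. Related relative bounds for halfspaces are proved in [17].

The new ingredients are the localization of a likelihood ratio by the forecasts of one sample point (Lemma 1), and a smoothing kernel adapted to the arithmetic of the score (Proposition 2).

## 3 The Excess-Mass curve of additive scores

**Definition 1** (EM curves). For $s:\mathcal X\to\mathbb R$ and $t>0$, let
$$\mathrm{EM}_s(t)=\sup_{u\in\mathbb R}\ \big\{P(s\ge u)-t\,|\{s\ge u\}|\big\}.$$
Let $\mathcal A$ be the family of sets $\{\phi\ge\theta\}$, where $\phi(x)=\sum_j\phi_j(x_j)$ and the $\phi_j:[m]\to\mathbb R$ are arbitrary. The optimal additive curve is
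$$\mathrm{EM}^*_{\mathcal A}(t)=\max_{G\in\mathcal A}\ \{P(G)-t|G|\}=\sup_{\phi\text{ additive}}\mathrm{EM}_\phi(t).$$

A threshold function of $N$ Boolean variables can be written with integer weights of size $2^{O(N\log N)}$ [19]. We apply this to the $md$ indicators $\mathbf 1\{x_j=a\}$. Every nonempty $G\in\mathcal A$ is thus written $\{\phi\ge\theta\}$ with integer $\phi_j$ and $\theta$, with $\min\phi\le\theta\le\max\phi$, and with
$$\mathrm{osc}\,\phi:=\max\phi-\min\phi\le 2^{C(md)^2}.$$

**Proposition 1** (Tilting). *There is $\beta\ge0$ such that the product density $f=\prod_jf_j\propto e^{\beta\phi}$ and the level $u=e^{\beta\theta}/\sum_xe^{\beta\phi(x)}$ satisfy $f\ge u$ on $G$ and*
$$1/u\le 64\,md^2\,|G| .$$

It is not enough to know $\log f$ up to a small error. The values of $\phi$ may cluster near a lattice, and the threshold may cut through a cluster of large volume. The next result gives a resolution at which $G$ can safely be blurred. Put
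$$D_j(\xi)=1-\Big|\sum_af_j(a)e^{i\xi\phi_j(a)}\Big|,\qquad D=\sum_jD_j .$$
Call $\xi$ *resonant* if $\xi=\xi_0+\beta\zeta$ with $D(\xi_0)\le\lambda$ and $|\zeta|\le\lambda$.

**Proposition 2** (Resolution). *There are an integer-valued random variable $\eta$ and an integer $b\ge0$, with $|\eta|,b\le\mathrm{osc}\,\phi$ and $\beta|\eta|\le1$, such that:*

1. *$\Pr(|\eta|>b)\le\epsilon$;*
2. *$|\{\phi\ge\theta-2b\}|\le(1+14\epsilon)|G|$;*
3. *$|\mathbb Ee^{i\xi\eta}|\le e^{-L}$ for every non-resonant $\xi$.*

## 4 A general approach to learn a scoring function

Instead of searching for $\phi$, we learn to predict each feature from the preceding ones. Fix $k\ge5$, $0<\tau\le(md)^{-10}$ and $M=\lceil4m/\tau\rceil$.

A *forecaster* consists of probability vectors $q_j(\cdot|x)$ on $[m]$ that depend only on $x_1,\dots,x_{j-1}$ and whose entries are positive multiples of $1/M$. It defines the density $q(x)=\prod_jq_j(x_j|x)$. For an *anchor* $z\in\mathcal X$, let
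$$U^z_j(x)=\frac1d\sum_{l\le j}\big\lceil d\,H^2\big(q_l(\cdot|x),q_l(\cdot|z)\big)\big\rceil .$$
The *variables* anchored at $z$ are the functions $x_l$, $q_l(a|x)$ and $U_l^z(x)$. Each takes at most $M$ values. Those *available at step $j$* are the $x_l$ with $l<j$ and the others with $l\le j$.

**Definition 2** (Calibration). The forecaster is $(k,\tau)$-calibrated if
$$\big|P_n\big[\Psi\cdot(\mathbf 1\{x_j=a\}-q_j(a|x))\big]\big|\le\tau\tag{1}$$
for all $j$ and $a$, and every $[-1,1]$-valued function $\Psi$ of at most $k$ variables available at step $j$ and anchored at a common sample point.

**Proposition 3** (Construction). *A calibrated forecaster can be computed in time $\mathrm{poly}(n)M^{O(k)}$. It has a description of $M^{O(k)}$ bits, whatever $n$, and $q$ can be evaluated and sampled in time $M^{O(k)}$.*

**Theorem 1** (Domination of all product densities). *Take $k=5$ and $\tau=(md)^{-10}$, so that the construction takes polynomial time. With probability at least $1-\delta$, for every product density $f$ and every $\sigma\ge1$,*
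$$P\big(f(X)>e^{\sigma}q(X)\big)\le\frac C\sigma+C\sqrt{\frac{(md)^C+\log(1/\delta)}n}.$$

**Corollary 1** (Polynomial-time ranking). *If $n\ge(md/\epsilon)^C\log(2/\delta)$, then with probability at least $1-\delta$, for every $G\in\mathcal A$ some level set $A$ of $q$ satisfies*
$$P(A)\ge P(G)-\epsilon,\qquad |A|\le e^{C/\epsilon}md^2\,|G| .$$

**Remark 1** (Subpopulations). Theorem 1 compares likelihoods point by point. The density $f$ may be fitted to a small subpopulation, unknown to the learner, and be very poor elsewhere. A bound on average log-likelihood would say nothing about such an $f$.

## 5 Extensions – Further results

### 5.1 Reaching the optimal additive curve

We now remove the factor on the volume. Set $\sigma=3300/\epsilon$ and $R=2(L+\sigma+1)$. Let $p$ be the least even integer above $C_2\lambda^2R$, and take
$$k=3p+1,\qquad\tau=(md)^{-C_3p},\qquad K=(md)^{C_4p^2},$$
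with $C_2,C_3,C_4$ successively large enough.

Let $\gamma(x)$ be $\log q(x)$ rounded down to a multiple of $e^{-L}$. An *elementary set of level $c$* is obtained by imposing $\gamma(x)=c$ and prescribing the values of at most $k$ variables anchored at a common sample point. Let $\mathcal F_v$ consist of the linear combinations of indicators of elementary sets of level at least $-\log v-R$, with coefficients of $\ell_1$-norm at most $K$. Finally, let $\mathcal V$ be the list $1,(1+\epsilon),(1+\epsilon)^2,\dots$, stopped at its first term above $m^d$.

**Algorithm 1.**

1. Compute a calibrated forecaster, and draw $Y_1,\dots,Y_n$ from $q$.
2. For each $v\in\mathcal V$, solve the linear program
$$\max_{g\in\mathcal F_v}\ P_n\min(g,1)\quad\text{subject to}\quad\frac1n\sum_i\frac{g_+(Y_i)}{q(Y_i)}\le(1+16\epsilon)v .$$
Let $\omega_v$ be a solution clipped to $[0,1]$.
3. For each integer $1\le i\le1/\epsilon$, let $v_i$ be the least $v\in\mathcal V$ with $P_n\omega_v\ge i\epsilon$, if there is one. Let $\bar\omega_i$ be $\omega_{v_i}$ rounded down to a multiple of $\epsilon$. The values of the $\bar\omega_i$ partition $\mathcal X$ into at most $J=(1+1/\epsilon)^{1/\epsilon}$ cells.
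4. Put $\hat s=0$ on the cell where all the $\bar\omega_i$ vanish. For any other cell $A$, let $v(A)$ be the least $v_i$ such that $\bar\omega_i>0$ on $A$. Let $\hat P(A)$ be the frequency of $A$ among $n$ new observations. With new draws $Y_i'$ from $q$, set
$$\hat\mu(A)=\frac1n\sum_i\frac{\mathbf 1_A(Y'_i)}{q(Y'_i)}+\frac{\epsilon\,v(A)}J,\qquad \hat s=\frac{\hat P(A)}{\hat\mu(A)}\ \text{ on }A .$$

The last step is the procedure of [10], applied to a learned partition whose size does not depend on $d$. The analysis rests on the following deterministic statement.

**Proposition 4** (One-sided approximation). *For every sample, every $G\in\mathcal A$ and every $v\ge\max(1,|G|)$, there is $g\in\mathcal F_v$ with*
$$g\le1,\qquad\sum_xg_+(x)\le(1+15\epsilon)|G|,\qquad P_ng\ge P_n(G)-6\epsilon .$$

**Theorem 2** (Optimality against all additive scores). *Let $n\ge\exp\big((\log(md)/\epsilon)^C\big)\log(2/\delta)$. Algorithm 1 runs, and $\hat s$ can be evaluated, in time polynomial in $n$. For every $P$, with probability at least $1-\delta$,*
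$$\sup_{t>0}\ \big(\mathrm{EM}^*_{\mathcal A}(t)-\mathrm{EM}_{\hat s}(t)\big)\le34\,\epsilon .$$
*On the same event, for every $v\in\mathcal V$,*
$$\sum_x\omega_v(x)\le(1+17\epsilon)v,\qquad P\omega_v\ge\max\{P(G):G\in\mathcal A,\ |G|\le v\}-8\epsilon .\tag{2}$$

Statement (2) solves the minimum volume problem, with a randomized region that accepts $x$ with probability $\omega_v(x)$. For $m=2$, it matches the mass and the size of every Boolean halfspace, however small.

**Remark 2** (Dependence on the accuracy). A running time polynomial in both $d$ and $1/\epsilon$ is unlikely. Let the last bit be a parity of $\lfloor\log_2d\rfloor$ of the others, which are uniform, flipped with probability $1/4$. Some subcube then has excess mass at least $1/(4d)$ at $t=2^{-d}$, whereas every set has excess mass zero under the uniform law. Such an algorithm would therefore detect noisy parities of logarithmic size in polynomial time, which is believed to be impossible.

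### 5.2 Non compact support and model bias

Let $X$ take values in $\mathbb R^d$, partitioned into hypercubes of side $l$ as in [10]. If $\mathbb E|X_j|^a\le1$ for all $j$ and some $a>0$, a window of $m=O(1+(d/\epsilon)^{1/a}/l)$ cells per axis has mass at least $1-\epsilon$. Run the algorithms on the observations falling in this window, and give the lowest score to the rest of the space. The results then hold for Lebesgue measure, with an extra error $\epsilon$, against all additive scores that are constant on the hypercubes. Polynomially heavy tails are thus allowed.

**Remark 3** (Convex level sets). Suppose that $G$ is a convex level set of a continuous additive score and contains a ball of radius $ld^{3/2}/\epsilon$. The cells meeting $G$ form an additive set, obtained by maximizing each $\phi_j$ over each interval. This set lies in a $(1+\epsilon/d)$-dilate of $G$, so its volume is at most $e^\epsilon\mathrm{Leb}(G)$.

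For a Euclidean ball, the window and the mesh can be guessed from two sample points, namely one in the ball and the farthest from it in the ball. One may then take $m=O(d^{3/2}/\epsilon)$ and compare the guesses on new data. The factor $\exp(d^{1/2+o(1)})$ of [7] becomes polynomial in $d$ in polynomial time (Corollary 1), and $1+O(\epsilon)$ in quasi-polynomial time (Theorem 2).

**Remark 4** (Bias). Let $\mathrm{EM}^*$ be the optimal curve over all sets. Let $P'$ be any law whose density is a nondecreasing function of an additive score. Its density level sets belong to $\mathcal A$, so $\mathrm{EM}^*-\mathrm{EM}^*_{\mathcal A}\le\|P-P'\|_1$. Hence $\hat s$ is nearly optimal among all scoring functions whenever $P$ is close to such a law.

## 6 Conclusion

Anomalies can be ranked as well as by any additive score, for every distribution, without a cost exponential in the dimension. The result is theoretical, and its exponents and constants are far from practical. We have not determined whether Theorem 2 holds in polynomial time for fixed $\epsilon$, nor whether Theorem 1 extends to Markov chains.

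## Technical Details

### Proof of Proposition 1

If $|G|\ge m^d/2$, take $\beta=0$. Otherwise the $f$-mass of $G$ is below $1/2$ at $\beta=0$ and tends to $1$ as $\beta\to\infty$. Choose $\beta$ making it $1/2$. Then $G=\{f\ge u\}$.

Draw $X,X'$ independently from $f$. With probability at least $1/4-1/8$, we have $X\notin G$, $X'\in G$ and $f_j(X_j)\ge1/(8md)$ for all $j$. Each hybrid $X^{(j)}=(X'_1,\dots,X'_j,X_{j+1},\dots,X_d)$ has law $f$. On this event, some $j$ has $X^{(j-1)}\notin G$ and $X^{(j)}\in G$, and then
$$f(X^{(j)})\le f(X^{(j-1)})/f_j(X_j)\le8md\,u .$$
So $G\cap\{f\le8mdu\}$ has $f$-mass at least $1/(8d)$, which gives $8mdu\,|G|\ge1/(8d)$. ∎

### Proof of Proposition 2

Let $w$ be the density of a sum of $3L$ independent uniform variables on $[-1/(6rL),1/(6rL)]$. It is supported in $[-1/(2r),1/(2r)]$, and $|\hat w(\zeta)|\le\min(1,6rL/|\zeta|)^{3L}$.

For $B\subset[d]$, put $\phi_B=\sum_{j\in B}\phi_j$. Draw $X$ from $f$, and let $Y$ be $\beta\phi_B(X)$ plus an independent noise of density $w$. Let $X'$ be a conditionally independent copy of $X$ given $Y$, and set
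$$\eta_B=\phi_B(X)-\phi_B(X').$$
Both $X$ and $X'$ have law $f$, and $\beta|\eta_B|\le1/r$. Define $\eta=\eta_B$, where $B$ contains each coordinate independently with probability $1/r$. Let $b$ be the least nonnegative integer satisfying assertion 1.

*Assertion 2.* We may assume that $b\ge1$. Then $\Pr(|\eta|\ge b)>\epsilon$, and so $\beta b\le1/r$. By averaging over random partitions, there is a partition $B_1,\dots,B_r$ of $[d]$ with $\sum_i\Pr(|\eta_{B_i}|\ge b)\ge\epsilon r$.

Draw the pairs $(X_{B_i},X'_{B_i})$ independently over $i$, and call a block *active* if $|\eta_{B_i}|\ge b$. By Chernoff's bound, at least $\kappa=\lceil\epsilon r/2\rceil\ge32L/\epsilon^2$ blocks are active, except with probability $e^{-L}$. In each block, choose one member of the pair by a fair coin. The resulting point has law $f$.

Condition on everything except the coins of the first $\kappa$ active blocks. The point is then uniform on a cube $\{0,1\}^\kappa$. Raising a coordinate increases $\phi$ by at least $b$, and $f$ varies over the cube by a factor at most $e$. Put
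$$A=\{\phi\ge\theta-2b\},\qquad A'=A\setminus G .$$

The binomial probabilities $\pi_i=2^{-\kappa}\binom\kappa i$ satisfy
$$\pi_i\le2\epsilon\sum_{l\ge i}\pi_l+e^{-L}.\tag{3}$$
For $i>\kappa(1/2+\epsilon/8)$ this follows from Hoeffding's inequality. For smaller $i$, the next $\lfloor1/\epsilon\rfloor$ ratios $\pi_{l+1}/\pi_l$ are at least $1-\epsilon$, so the sum is at least $\pi_i/(2\epsilon)$.

A maximal chain of the cube meets $A$ in a final segment, and meets $A'$ in at most the first two points of that segment. Give weight $\pi_i$ to the $i$-th point of the chain, apply (3), and average over a uniform chain. Conditionally, this yields
$$\Pr(A')\le4\epsilon\Pr(A)+2e^{-L}.$$

Now use $|E|=\mathbb E[\mathbf 1_E/f]$ and the bound $f\ge u/e$ on $A'$. Removing the conditioning, and applying Proposition 1, we get
$$|A'|\le4e\,\epsilon|A|+18e^{-L}/u\le11\epsilon(|G|+|A'|)+\epsilon|G| .$$
Hence $|A'|\le14\epsilon|G|$.

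*Assertion 3.* Put $g_B(y)=\mathbb E[e^{i\xi\phi_B(X)}w(y-\beta\phi_B(X))]$. Then
$$0\le\mathbb Ee^{i\xi\eta_B}=\mathbb E\big|\mathbb E[e^{i\xi\phi_B(X)}\mid Y]\big|^2\le\int|g_B(y)|\,dy .$$
By Fourier inversion,
$$|g_B(y)|\le\frac1{2\pi}\int|\hat w(\zeta)|\prod_{j\in B}\big(1-D_j(\xi-\beta\zeta)\big)\,d\zeta .$$
The average of the product over $B$ is at most $e^{-D(\xi-\beta\zeta)/r}$. If $\xi$ is not resonant, this is at most $e^{-18L}$ for $|\zeta|\le\lambda$. Moreover $\int_{|\zeta|>\lambda}|\hat w|\le\lambda e^{-3L}$. Hence $\mathbb E_B\sup_y|g_B(y)|\le\lambda e^{-3L}$.

Except with probability $e^{-2L}$, all the $f_j(X_j)$ are at least $e^{-3L}$, in which case $Y$ lies in a fixed interval of length $3dL+1$. Since $|g_B|$ is bounded by the density of $Y$,
$$\mathbb Ee^{i\xi\eta}\le e^{-2L}+(3dL+1)\lambda e^{-3L}\le e^{-L}.\qquad∎$$

### Proof of Proposition 3

Treat $j=1,\dots,d$ in turn. Maintain a probability vector $\tilde q(x)$ depending on $x_1,\dots,x_{j-1}$, initially uniform. Obtain $q_j$ by rounding: take the values $(1+\lfloor(M-m)\tilde q_a\rfloor)/M$ and give the remaining mass to the first symbol. The error is at most $2m/M\le\tau/2$ in each entry.

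To look for a violation of (1), enumerate the anchor, the symbol $a$ and the $k$ variables. The best $\Psi$ is the sign of the empirical residual on each combination of their values.

If this $\Psi$ violates (1), replace $\tilde q$ by the Euclidean projection of $\tilde q+(\tau/2)\Psi e_a$ on the simplex. The quantity $P_n\|e_{x_j}-\tilde q\|^2\le2$ then decreases by at least $2(\tau/2)^2-(\tau/2)^2$. So there are at most $8/\tau^2$ updates for each $j$.

An update is described by $j$, $a$, an anchor in $\mathcal X$, the $k$ variables and a table of $M^k$ signs. To evaluate or sample $q$, replay the updates simultaneously at $x$ and at all the stored anchors. ∎

### Moments under the empirical law

For a function $\Theta$ of $x_1,\dots,x_j$, write
$$Q_j\Theta=\sum_aq_j(a|x)\,\Theta(x_1,\dots,x_{j-1},a).$$
Suppose that $|\Theta|\le B$ and that $\Theta$ is a function of $x_j$ and of $k$ variables as in Definition 2. Summing (1) over $a$ gives
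$$|P_n\Theta-P_nQ_j\Theta|\le mB\tau .\tag{4}$$

Fix a product density $f$ and put
$$\ell_j=\log\frac{f_j(x_j)}{q_j(x_j|x)},\qquad\rho_j=e^{\ell_j/2}-1,\qquad h_j=H^2(q_j(\cdot|x),f_j).$$
Let $Z=\sum_j\ell_j=\log(f/q)$ and $V=\sum_jh_j$. Note that
$$Q_j\rho_j=-h_j/2,\qquad Q_j\rho_j^2=h_j .\tag{5}$$

The learner cannot observe $V$, but an anchor provides a substitute. Let $z$ be a sample point minimizing $V$, and put $U_j=U_j^z$ and $W_j=2U_j+2\sum_{l\le j}h_l(z)$. The triangle inequality for $H$ gives
$$h_j\le W_j-W_{j-1}\ \text{ on }\mathcal X,\qquad U_d\le4V+1\ \text{ on the sample}.\tag{6}$$

**Lemma 1** (Localized moments). *Let $R\ge\max(1,V(z))$ and $T_j=\mathbf 1\{U_j\le5R\}$. Let $\chi_j$ be real functions of $(x_j,q_j(x_j|x))$ with $Q_j\chi_j^2\le\kappa h_j+c_j$, where $\kappa,c_j\ge0$ are constants. Put*
$$N=\sum_jT_j(\chi_j-Q_j\chi_j),\qquad\Lambda=12\kappa R+\sum_jc_j .$$

*(a) If $|\chi_j|\le\log M$, then $P_nN^2\le\Lambda+1$.*

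*(b) If $|\chi_j|\le2$, $p\ge C(\Lambda+1)$ is even, $k\ge3p+1$ and $\tau\le(md)^{-Cp}$, then $(P_nN^p)^{1/p}\le p/500$.*

*Proof.* Let $N_j$ be the partial sums and $\delta_j=N_j-N_{j-1}$, so that $Q_j\delta_j=0$. Put $\Gamma_j=\kappa\min(W_j,12R)+\sum_{l\le j}c_l$, which is a function of $U_j$. When $T_j=1$ we have $W_j\le12R$. So (6) gives
$$Q_j\delta_j^2\le\Gamma_j-\Gamma_{j-1},\qquad\Gamma_d\le\Lambda .$$
Moreover, $\delta_j$ is the sum over $a$ of the terms
$$T_j\,\chi_j(a,q_j(a|x))\,\big(\mathbf 1\{x_j=a\}-q_j(a|x)\big),$$
and each of these depends on three variables.

(a) Expand $N_j^2-N_{j-1}^2=2N_{j-1}\delta_j+\delta_j^2$ into at most $3dm^2$ products of two such terms, and apply (4) to each. Summing over $j$ gives
$$P_nN^2\le P_n\sum_jQ_j\delta_j^2+3d^2m^3\tau\log^2M\le\Lambda+1 .$$

(b) Let $\Phi(y)=\sum_{i\le p/2}y^{2i}/(2i)!$. In the sum $\sum_{l\le p}|y|^l/l!$, each odd term is at most the sum of its two neighbours. Hence every derivative of $\Phi$ is bounded in absolute value by $3\Phi$, and
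$$\Phi(y+y')\le\Phi(y)+\Phi'(y)y'+\tfrac32y'^2e^{|y'|}\Phi(y).$$
Put $\vartheta=1000$, $c=\frac32\vartheta^2e^{4\vartheta}$ and $\Theta_j=e^{-c\Gamma_j}\Phi(\vartheta N_j)$. Since $|\delta_j|\le4$, we obtain $Q_j\Theta_j\le\Theta_{j-1}$.

Now $\Theta_j$ is a sum of at most $(p+1)(md)^p$ functions. Each is bounded by $(2\vartheta)^p$ and depends on $x_j$ and at most $3p+1$ available variables. By (4), $P_n\Theta_j\le P_n\Theta_{j-1}+1/d$, so $P_n\Theta_d\le2$. Therefore
$$P_nN^p\le2e^{c\Lambda}p!\,\vartheta^{-p}\le(2p/\vartheta)^p.\qquad∎$$

### Proof of Theorem 1 and Corollary 1

Take $\chi_j=\max(\ell_j,-2)$. Then $|\chi_j|\le\log M$, $\chi_j\le2\rho_j$ and $|\chi_j|\le4|\rho_j|$. By (5), $Q_j\chi_j\le-h_j$ and $Q_j\chi_j^2\le16h_j$.

Let $R\ge1$. If a sample point has $V\le R$, then $V(z)\le R$, and by (6) all the $T_j$ equal $1$ at that point. There, $Z\le\sum_j\chi_j\le N-V$. Lemma 1(a) and Chebyshev's inequality give
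$$P_n(V\le R,\ Z+V\ge y)\le193R/y^2 .$$
Apply this with $R=y=\sigma$. Then apply it on each layer $R/2<V\le R$, where $R=2^i\sigma$ and $i\ge1$, with $y=R/4$. Summing, every calibrated forecaster satisfies
$$P_n(Z+V/2>\sigma)\le3300/\sigma .\tag{7}$$

For fixed $q$, the sets $\{f>e^\sigma q\}$ are halfspaces in the indicators $\mathbf 1\{x_j=a\}$ and the feature $\log q(x)$. Their VC dimension is at most $md+2$. By Proposition 3, there are at most $2^{(md)^C}$ possible forecasters. The VC inequality [1] and a union bound prove the theorem.

For the corollary, take $f$ and $u$ from Proposition 1, $\sigma=C/\epsilon$ and $A=\{q\ge ue^{-\sigma}\}$. This set contains $G\setminus\{f>e^\sigma q\}$, and $|A|\le e^\sigma/u$. ∎

### Proof of Proposition 4

Let $e_i(y)$ denote the elementary symmetric polynomials.

**Lemma 2** (Truncated products). *If $|1+y_j|=1$ for all $j$ and $\Sigma=\sum_jy_j$, then*
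$$\Big|\prod_j(1+y_j)-\sum_{i<p}e_i(y)\Big|\le2^{1-p/2}+(50|\Sigma|/p)^p .$$

*Proof.* We have $\sum_j|y_j|^2=-2\,\mathrm{Re}\,\Sigma$ and $|1+w|\le\exp(\mathrm{Re}\,w+|w|^2/2)$. So the polynomial $\prod_j(1+wy_j)=\sum_ie_iw^i$ has modulus at most $\exp((|w|+|w|^2)|\Sigma|)$.

If $|\Sigma|\le p/20$, Cauchy's estimate on $|w|=2$ gives $\sum_{i\ge p}|e_i|\le2^{1-p}e^{0.3p}\le2^{1-p/2}$.

Otherwise, use the radius $\varrho=p/(20|\Sigma|)<1$. The left-hand side is then at most $1+pe^{p/10}\varrho^{-p}\le(50|\Sigma|/p)^p$. ∎

Assume that $G\neq\emptyset$, since otherwise $g=0$ will do. Take $f,u,\eta,b$ from Propositions 1 and 2.

*Step 1: localization.* Define the disjoint sets
$$E_1=\{\gamma\ge\log u+L\},\qquad E_2=\{\log u-\sigma-1\le\gamma<\log u+L\}\cap\{U_d\le5R\}.$$
By Proposition 1, $|E_1|\le e^{-L}/u\le\epsilon|G|$, and $\gamma\ge-\log v-R$ on both sets.

Call a sample point *good* if it lies in $G$ and $Z+V/2\le\sigma$. By (7), good points have empirical mass at least $P_n(G)-\epsilon$. If they all lie in $E_1$, take $g=\mathbf 1_{E_1}$.

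Otherwise, consider a good point outside $E_1$. It has $f\ge u$ and $q<ue^{L+1}$, so $-L-1<Z\le\sigma$ and $V\le R$. By (6), it follows that
$$x\in E_2,\qquad\beta(\phi(x)-\theta)=Z+\log(q/u)\le R .\tag{8}$$
In particular $V(z)\le R$, so Lemma 1 applies.

*Step 2: smoothing.* Let $I$ be the interval of integers $y$ such that $\theta-b\le y\le\max\phi+b$ and $\beta(y-\theta)\le R+1$. Put
$$\psi(x)=\Pr(\phi(x)+\eta\in I).$$
By Proposition 2, $\psi\ge1-\epsilon$ at the points of $G$ satisfying (8), and $\psi\le\epsilon$ wherever $\phi<\theta-2b$.

The interval $I$ and all the values $\phi(x)+\eta$ lie among $\nu=3\,\mathrm{osc}\,\phi+1$ consecutive integers. Fourier inversion modulo $\nu$ gives
$$\psi(x)=\sum_\xi\hat\psi(\xi)e^{i\xi\phi(x)},\qquad\hat\psi(\xi)=\mathbb Ee^{i\xi\eta}\cdot\frac1\nu\sum_{y\in I}e^{-i\xi y},$$
where $\xi=2\pi l/\nu$ and $0\le l<\nu$. The coefficients $\nu^{-1}\sum_{y\in I}e^{-i\xi y}$ have $\ell_1$-norm at most $A_0=2+\log\nu\le C(md)^2$. So $\sum|\hat\psi|\le A_0$, and the non-resonant frequencies contribute at most $A_0e^{-L}$.

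*Step 3: resonant frequencies.* Write $\xi=\xi_0+\beta\zeta$. Let $\alpha_j$ be an argument of $\sum_af_j(a)e^{i\xi_0\phi_j(a)}$, and put
$$y'_j=e^{i\zeta\ell_j}-1,\qquad y''_j=e^{i(\xi_0\phi_j(x_j)-\alpha_j)}-1,\qquad1+y_j=(1+y_j')(1+y_j'').$$
Since $\beta\phi-\log q-\sum_j\ell_j$ is constant, there is a constant $c_\xi$ of modulus one such that
$$e^{i\xi\phi(x)}=c_\xi\,e^{i\zeta\log q(x)}\prod_j(1+y_j).$$

By considering the cases $|\ell_j|\le1$ and $|\ell_j|>1$, we get $|y'_j|\le C\lambda|\rho_j|$ and $|y_j'-2i\zeta\rho_j|\le C\lambda^2\rho_j^2$. By (5), both $Q_j|y'_j|^2$ and $|Q_jy'_j|$ are at most $C\lambda^2h_j$.

Write $D_j=D_j(\xi_0)$. Under $f_j$, the variable $y''_j$ has mean $-D_j$, and $|y_j''|^2$ has mean $2D_j$. The inequality $q_j\le2f_j+2(\sqrt{q_j}-\sqrt{f_j})^2$ gives $Q_j|y_j''|^2\le4D_j+8h_j$. By Cauchy–Schwarz,
$$|Q_jy''_j+D_j|\le\sqrt{h_j}\,\Big(\sqrt{Q_j|y''_j|^2}+\sqrt{2D_j}\Big)\le C(h_j+D_j).$$
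Since $y_j=y_j'+y_j''+y_j'y_j''$ and $|y_j|\le|y'_j|+|y''_j|$, we conclude that
$$Q_j|y_j|^2+|Q_jy_j|\le C(\lambda^2h_j+D_j).$$

On $E_2$, all the $T_j$ equal $1$ and $V\le12R$, so $|\sum_jQ_jy_j|\le C\lambda^2R$. Apply Lemma 1(b) to the real and imaginary parts of the $y_j$, with $\Lambda\le C\lambda^2R$. For $C_2$ large enough, $\Sigma_\xi=\sum_jy_j$ satisfies
$$\big(P_n[\mathbf 1_{E_2}|\Sigma_\xi|^p]\big)^{1/p}\le2p/500+C\lambda^2R\le p/200 .\tag{9}$$

*Step 4: the function $g$.* With sums taken over the resonant frequencies, put
$$\Pi=\mathrm{Re}\sum_\xi\hat\psi(\xi)\,c_\xi\,e^{i\zeta\gamma}\sum_{l<p}e_l(y),\qquad\Delta=\sum_\xi|\hat\psi(\xi)|\,(50|\Sigma_\xi|/p)^p .$$
By Step 2, Lemma 2 and the bound $|\log q-\gamma|\le e^{-L}$, we have on all of $\mathcal X$
$$|\psi-\Pi|\le\Delta+A_0\big(e^{-L}+\lambda e^{-L}+2^{1-p/2}\big)\le\Delta+\epsilon .$$
Define
$$g=\mathbf 1_{E_1}+\mathbf 1_{E_2}(\Pi-\Delta-2\epsilon).$$
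On $E_2$ we have $\psi-2\Delta-3\epsilon\le g\le\psi-\epsilon$. Hence $g\le1$, and $g\le0$ outside $E_1\cup\{\phi\ge\theta-2b\}$. This gives $\sum_xg_+(x)\le(1+15\epsilon)|G|$.

By (9), $2P_n[\mathbf 1_{E_2}\Delta]\le2A_04^{-p}\le\epsilon$. Counting the good points, we get
$$P_ng\ge(1-\epsilon)(P_n(G)-\epsilon)-4\epsilon\ge P_n(G)-6\epsilon .$$

It remains to check that $g\in\mathcal F_v$. As $p$ is even, $\Pi$ and $\Delta$ are polynomials of degree at most $p$ in the $y_j$ and their conjugates, once $\gamma$ is fixed. Each $y_j$ is a sum of $m$ functions of two variables, bounded by $2$. Expand these products, and then expand over the values of their at most $2p$ variables, of $U_d$ and of $\gamma$. The function $\gamma$ takes at most $1+de^L\log M$ values. The coefficients thus have $\ell_1$-norm at most $A_0e^LM^{O(p)}\le K$. ∎

### Proof of Theorem 2

We use a standard consequence of symmetrization, the contraction principle and the bounded differences inequality [1]. Let $\mathcal H$ be a finite family of functions bounded by $1$, and let $\Gamma$ be $1$-Lipschitz with $\Gamma(0)=0$. With probability $1-\delta$, the empirical mean of $\Gamma\circ g$ is within $CK\sqrt{\log(2|\mathcal H|/\delta)/n}$ of its expectation, for all combinations $g$ of elements of $\mathcal H$ with $\ell_1$-norm at most $K$.

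First take for $\mathcal H$ the indicators of all the elementary sets that can arise from any sample. By Proposition 3, $\log|\mathcal H|\le M^{O(k)}$. Then, given $q$, take the functions $\mathbf 1_E/(e^Rvq)$, where $E$ has level at least $-\log v-R$. The quantities $K$, $M^k$, $e^R$, $J$ and $|\mathcal V|$ are all at most $\exp((\log(md)/\epsilon)^C)$, which also gives the running time.

Adding the VC inequality for $\mathcal A$ and Hoeffding's inequality for the last step of the algorithm, the following hold with probability at least $1-\delta$:

- $|P_n\omega_v-P\omega_v|\le\epsilon$ for all $v$, and $|P_n(G)-P(G)|\le\epsilon$ for all $G\in\mathcal A$;
- for all $v$ and all $g\in\mathcal F_v$, the estimate of $\sum_xg_+(x)$ in the linear program has error at most $\epsilon v$;
- $|\hat P(A)-P(A)|\le\epsilon/J$ and $|A|\le\hat\mu(A)\le|A|+2\epsilon v(A)/J$ for all cells $A$ on which some $\bar\omega_i$ is positive.

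If $|G|\le v$, the function of Proposition 4 is feasible for the linear program. Hence $P_n\omega_v\ge P(G)-7\epsilon$, and (2) follows.

Now fix $t>0$ and $G\in\mathcal A$ with $P(G)-t|G|>0$, so that $t|G|\le1$. Choose $v\in\mathcal V$ with $|G|\le v\le(1+\epsilon)|G|$. If $P_n\omega_v<\epsilon$, then $P(G)\le8\epsilon$ and there is nothing to prove, since $\mathrm{EM}_{\hat s}\ge0$. Otherwise, let $i=\lfloor P_n\omega_v/\epsilon\rfloor$. Then $v_i\le v$, and
$$P\bar\omega_i\ge P(G)-10\epsilon,\qquad t\sum_x\bar\omega_i(x)\le t|G|+19\epsilon .$$

The set $\{\hat s\ge t\}$ is the union of the cells with $\hat P(A)\ge t\hat\mu(A)$. Moreover, $v(A)\le v_i$ whenever $\bar\omega_i>0$ on $A$. Therefore
$$\begin{aligned}\mathrm{EM}_{\hat s}(t)&\ge\sum_A\big(\hat P(A)-t\hat\mu(A)\big)_+-\epsilon\ \ge\ \sum_A\bar\omega_i(A)\big(\hat P(A)-t\hat\mu(A)\big)-\epsilon\\&\ge P\bar\omega_i-t\sum_x\bar\omega_i(x)-2\epsilon-2\epsilon tv_i\ \ge\ P(G)-t|G|-34\epsilon .\qquad∎\end{aligned}$$
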